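# BRANCHED EXTREMALS AND HIDDEN CONVEXITY IN THE PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper characterizes hidden convexity in the problem of Bolza, on an open region where the Hamiltonian is $C^2$ and has a positive definite Hessian in the momentum. The criterion is the Jacobi condition, imposed on extremals which are allowed to split and merge finitely many times. With one state variable, it holds if and only if on each compact part of the region some canonical transformation makes the Hamiltonian concave-convex. In any dimension, it holds if and only if on each compact part the integral is convex along the geodesics of some spray on the state space. A matrix form of the criterion characterizes, again on compact sets, the problems which a canonical transformation makes convex after free particles at rest have been adjoined.

*Key words and phrases.* Hidden convexity, canonical transformations, Jacobi condition, branched extremals, Riccati inequality.

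**1. Introduction.** We study the problem of Bolza

$$(P)\qquad \text{minimize } J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt$$

over arcs in $\mathbf R^n$ with prescribed end values, by means of its Hamiltonian

$$H(t,x,p)=\sup\{\langle p,v\rangle-L(t,x,v):v\in\mathbf R^n\}.$$

Suppose that $L$ is convex in $v$. If $H$ is concave in $x$, then (P) is a convex problem and the Hamiltonian equations are sufficient for optimality, by the theory of R. T. Rockafellar [13, 14]. Concavity depends on the variables used, whereas the problem is unaffected by a change of coordinates or by the addition of a total derivative to $L$. V. Zeidan [18] built a sufficiency theorem on this observation. She found that, along one extremal, the Jacobi condition is what allows a canonical transformation to produce a concave-convex Hamiltonian. Her transformation is made for that extremal and works near it. The question left open is which problems can be made convex over a whole region, by one transformation that serves all the extremals at once.

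Many individual problems have such hidden convexity; see [3, 4]. For Hamiltonians with bounded second derivatives, M. Bansil and A. R. Mészáros [2] gave sufficient conditions for a linear shift of the momentum to work globally. An exact test for a particular functional, in a coordinate chosen beforehand, appears in [6, §5]. Leitmann's coordinate method is linked to the classical theory of fields [17]. Pseudoinvexity [1] describes problems whose critical points are optimal, but supplies no transformation. We know of no earlier necessary and sufficient condition. The obvious candidate, the Jacobi condition along every extremal, is too weak (Example 1).

The right condition appears when extremals are given weights and are allowed to split and merge, with weight and momentum conserved at each junction. Assume that $H$ is $C^2$ and $H_{pp}>0$ on an open region. Theorem 1 states that the Jacobi condition holds along all these *branched extremals* exactly when, on each compact subset, $J$ is convex along the geodesics of some spray, that is, for some rule of drawing straight lines in the state space at each time. For $n=1$ this amounts to a convexifying canonical transformation. Thus, whenever hidden convexity is absent, finitely many extremal arcs prove it. Theorem 2 gives the corresponding result for canonical transformations in every dimension, provided that auxiliary variables may be added.

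In §6 we show that, for a superlinear problem with complete flow, hidden convexity is equivalent to the global sufficiency of the Hamiltonian equations on all networks. We also show that a uniformly convex autonomous Hamiltonian with bounded second derivatives, if it can be convexified on every compact set, can be convexified by a time-dependent linear shift. In §7 the branched Jacobi condition is identified with nonpositive sectional curvature for complete metrics on $\mathbf R^n$, and with a form of the Brezis–Oswald condition for autonomous scalar mechanical problems.

The proof has two main parts. A separation argument on finite networks gives a solution of a Riccati inequality which is affine in $p$ but need not even be measurable. A regularization then makes it smooth without destroying the affine dependence. Separation is a familiar source of verification functions [16], and testing a convex decomposition on auxiliary graphs has a discrete precedent in the graph covers of [15]. The regularization involves a commutator as in [9]. For bounded functions this commutator is not uniformly small, and we obtain a one-sided bound from a Liouville argument (Lemma 4). That step uses $H_{pp}>0$. The degenerate and nonsmooth Hamiltonians admitted in the sufficiency theorem of [18] are not covered by our theorems.

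**2. Branched extremals and the main results.** Let $\Omega$ be an open set of points $(t,x,p)$ in $\mathbf R\times\mathbf R^n\times\mathbf R^n$. The following hypothesis is in force throughout.

(H₁) Each function $L(t,x,\cdot):\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is convex and lower semicontinuous. On $\Omega$ the Hamiltonian is $C^2$ and $H_{pp}$ is positive definite.

The map $(t,x,p)\mapsto(t,x,H_p)$ is then a diffeomorphism of $\Omega$ onto an open set on which $L$ is $C^2$, with $L_v=p$ and $L_x=-H_x$. The Hessian of $L$ in $(x,v)$ is the quadratic form

$$(2.1)\qquad \omega(\xi,\eta)=\langle H_{pp}^{-1}(\eta-H_{px}\xi),\eta-H_{px}\xi\rangle-\langle H_{xx}\xi,\xi\rangle .$$

Here $H_{px}$ is the Jacobian of $H_p$ with respect to $x$, and $H_{xp}$ will denote its transpose. On compact subsets of $\Omega$ we have $\omega\ge c|\eta|^2-C|\xi|^2$ with $c>0$. We write

$$\mathcal D=\partial_t+\langle H_p,\partial_x\rangle-\langle H_x,\partial_p\rangle$$

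for the derivative along the Hamiltonian flow.

Arcs are piecewise $C^1$ on compact intervals, unless stated otherwise. An arc *lies in* $K\subset\Omega$ if $\dot x=H_p(t,x,p)$ with $(t,x(t),p(t))\in K$, one-sided values included. It is an *extremal* if moreover $p$ is $C^1$ and $\dot p=-H_x$.

DEFINITION. A *network* $G$ is a finite directed graph without isolated vertices, with the following data. Every vertex has a time and is declared *fixed* or *free*. Every edge $e$ runs from a vertex of time $a_e$ to one of time $b_e>a_e$, and has a weight $w_e>0$. At each free vertex

$$(2.2)\qquad \sum_{e\text{ incoming}}w_e=\sum_{e\text{ outgoing}}w_e .$$

A *branched arc* is a family of arcs $x_e:[a_e,b_e]\to\mathbf R^n$ which agree at common vertices. The problem associated with $G$ is

$$(P_G)\qquad\text{minimize } J_G(x)=\sum_e w_e\int_{a_e}^{b_e}L(t,x_e,\dot x_e)\,dt,$$

the values at the fixed vertices being prescribed.

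REMARK. By (2.2), each edge belongs to a directed path between two fixed vertices. Subtracting the least weight along such a path and repeating, we write the weights as a positive combination of such paths. So $(P_G)$ consists of finitely many copies of (P) which are required to meet. It is a multiprocess in the sense of [8].

DEFINITION. A branched arc lying in $\Omega$ is a *branched extremal* if each $x_e$ is an extremal and, at each free vertex,

$$(2.3)\qquad \sum_{e\text{ incoming}}w_ep_e=\sum_{e\text{ outgoing}}w_ep_e .$$

A *variation* is a branched arc $\xi$ which vanishes at the fixed vertices.

Integration by parts shows that the first variation of $J_G$ vanishes at a branched extremal. The second variation is

$$\mathcal I(\xi)=\sum_e w_e\int_{a_e}^{b_e}\omega(\xi_e,\dot\xi_e)\,dt .$$

DEFINITION. A variation $\xi$ is a *Jacobi field* if there are functions $\varpi_e$, satisfying (2.3) in place of $p_e$, such that

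$$\dot\xi_e=H_{px}\xi_e+H_{pp}\varpi_e,\qquad \dot\varpi_e=-H_{xx}\xi_e-H_{xp}\varpi_e .$$

The *branched Jacobi condition* holds in $\Omega$ if no branched extremal lying in $\Omega$ has a nonzero Jacobi field.

For networks with one edge this is the absence of conjugate points. We now define the two forms of hidden convexity.

DEFINITION. A *canonical transformation* is given by $C^\infty$ functions $F(t,x)\in\mathbf R^n$ and $W(t,x)\in\mathbf R$ on an open set, such that $(t,x)\mapsto(t,F(t,x))$ is a diffeomorphism onto its image. The new variables and Hamiltonian are

$$(2.4)\qquad X=F(t,x),\qquad p=F_x^TP+W_x,\qquad H^*(t,X,P)=H(t,x,p)+\langle P,F_t\rangle+W_t .$$

The transformation *convexifies* $H$ on a compact set $K$ if it is defined near $K$ and $H^*_{XX}$ is negative definite on the image of $K$.

The new Lagrangian is $L-dW/dt$, written in the coordinates $X$. By (2.1), convexification means that its Hessian in $(X,\dot X)$ is positive definite. Unlike general symplectic maps, these transformations carry each problem with prescribed end values into an equivalent one.

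A function $\alpha(t,x,\xi)$ on $\mathbf R\times\mathbf R^n\times\mathbf R^n$ will be called a *homogeneous field* if it is $C^\infty$ for $\xi\ne0$ and $\alpha(t,x,\lambda\xi)=\lambda^2\alpha(t,x,\xi)$ for all real $\lambda$. Such a function is $C^1$.

DEFINITION. A *spray* is an $\mathbf R^n$-valued homogeneous field $\Gamma$. Given arcs $x$ and $\xi$, let $x(t,s)$ be the solution, for each $t$ and small $s$, of

$$x_{ss}+\Gamma(t,x,x_s)=0,\qquad x(t,0)=x(t),\quad x_s(t,0)=\xi(t).$$

We say that $J$ is *convex on $K$ relative to* $\Gamma$ if

$$\frac{d^2}{ds^2}J(x(\cdot,s))\Big|_{s=0}\ge0$$

for every arc $x$ lying in $K$, extremal or not and on any interval, and every $\xi$ vanishing at both ends.

Thus $J$ is a convex function of $s$ as long as $x(\cdot,s)$ lies in $K$. The spray $\Gamma=0$ gives ordinary convexity. The spray $\Gamma=F_x^{-1}F_{xx}(\xi,\xi)$ gives convexity in the coordinates $X=F(t,x)$.

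The proofs of the next two theorems will be completed in §5.

THEOREM 1. *Under* (H₁) *the following are equivalent:*

(i) *the branched Jacobi condition holds in $\Omega$;*

(ii) *every branched extremal lying in $\Omega$ has nonnegative second variation;*

(iii) *for every compact $K\subset\Omega$ there is a spray relative to which $J$ is convex on $K$;*

(iv) *for every compact $K\subset\Omega$ there are homogeneous fields $\alpha,\Gamma$ such that $q=\alpha(t,x,\xi)+\langle p,\Gamma(t,x,\xi)\rangle$ satisfies*

$$(2.5)\qquad \mathcal Dq+\langle q_\xi,\eta\rangle<\omega(\xi,\eta)\quad\text{on }K,\text{ for all }(\xi,\eta)\ne(0,0).$$

*When $n=1$ they are also equivalent to:*

(v) *for every compact $K\subset\Omega$ there is a canonical transformation which convexifies $H$ on $K$.*

Suppose that $q=\langle Q\xi,\xi\rangle$ with $Q$ symmetric. Maximizing over $\eta$ turns (2.5) into the Riccati inequality

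$$(2.6)\qquad \mathcal R(Q):=\mathcal DQ+QH_{pp}Q+QH_{px}+H_{xp}Q+H_{xx}<0 .$$

Along a single extremal this is the inequality of [18], with $-Q$ in place of $Q$. The essential feature of (iv) is that $q$ is *affine in $p$*.

For $n\ge2$, condition (v) is strictly stronger than (i)–(iv), because of curvature (Example 2). Auxiliary variables remove that obstruction.

DEFINITION. A *varied extremal* $e$ is an extremal $(x_e,p_e)$ lying in $\Omega$ together with an arc $\xi_e$ on the same interval. We put $\mathcal I(e)=\int\omega(\xi_e,\dot\xi_e)\,dt$. A finite family of varied extremals is *balanced* if, at every point $(t,x)$, the sum of the tensors $(1,p_e)\otimes\xi_e\xi_e^T$ over the members ending there equals the sum over the members starting there.

A branched extremal with a variation yields a balanced family, on replacing $\xi_e$ by $\sqrt{w_e}\,\xi_e$.

THEOREM 2. *Under* (H₁) *the following are equivalent:*

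(a) *$\sum_e\mathcal I(e)\ge0$ for every balanced family;*

(b) *for every compact $K\subset\Omega$ there are $C^\infty$ symmetric matrix functions $Q_0,\dots,Q_n$ of $(t,x)$ such that $Q=Q_0+\sum_k p_kQ_k$ satisfies* (2.6) *on $K$;*

(c) *for every compact $K\subset\Omega$ there is $m\ge0$ such that the Hamiltonian $H(t,x,p)+\frac12|r|^2$, with additional state $z\in\mathbf R^m$ and momentum $r$, is convexified on $K\times\{z=r=0\}$ by a canonical transformation.*

*In* (c) *one can take $m=n(n+1)/2$.*

REMARK. The enlarged problem has the Lagrangian $L+\frac12|\dot z|^2$. With zero end values for $z$, it has the same minimizers as (P).

REMARK. Strict inequalities persist near a compact set. Hence (2.5) is solvable on a given compact $K$ if and only if the branched Jacobi condition holds in some neighborhood of $K$.

**3. Consequences of the Riccati inequality.** We first dispose of the elementary parts of the theorems. The symbol $[f]_e$ denotes the increment of $f$ along $e$.

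PROPOSITION 1. *We have* (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii), (iv) $\Rightarrow$ (iii) $\Rightarrow$ (ii), *and* (b) $\Rightarrow$ (a). *Under* (iv), *the second variation of every branched extremal is positive definite.*

PROOF. Assume (iv), and let $K$ contain a given branched extremal. Integrating (2.5) along the edges gives $\mathcal I(\xi)>\sum w_e[q]_e$ for each variation $\xi\ne0$. The last sum is zero: $q$ vanishes at the fixed vertices, and at a free vertex the terms cancel by (2.2) and (2.3), since $q$ is affine in $p$. For a Jacobi field, on the other hand, $\omega(\xi_e,\dot\xi_e)$ is the derivative of $\langle\varpi_e,\xi_e\rangle$, so that $\mathcal I(\xi)=0$. This proves (i) and the last assertion. The same integration proves (b) $\Rightarrow$ (a).

Next suppose that (ii) fails for some branched extremal. Let $\mathcal V_c$ be the space of variations of Sobolev class $H^1$ which vanish at all times $t\ge c$. Let $c^*$ be the infimum of those $c$ for which $\mathcal I$ takes a negative value on $\mathcal V_c$. Choose $c_k\to c^*$ and $\xi_k\in\mathcal V_{c_k}$ with $\mathcal I(\xi_k)<0$ and $\sup|\xi_k|=1$. The lower bound on $\omega$ makes $(\xi_k)$ bounded in $H^1$. A weak limit $\xi\in\mathcal V_{c^*}$ has $\sup|\xi|=1$ and $\mathcal I(\xi)\le0$.

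Multiplication by piecewise linear cutoffs in $t$ shows that $\bigcup_{c<c^*}\mathcal V_c$ is dense in $\mathcal V_{c^*}$. Hence $\mathcal I\ge0$ on $\mathcal V_{c^*}$, and $\xi$ minimizes $\mathcal I$ there. Cut the network at time $c^*$, discard the later part, and fix all vertices of time $c^*$. The Euler equations for $\xi$ say that it is a Jacobi field on the resulting network. So (i) fails.

Now let $\Gamma$ be a spray and let $x$ be any arc lying in $\Omega$. Put $\zeta(t)=\Gamma(t,x(t),\xi(t))$. At $s=0$,

$$(3.1)\qquad \partial_s^2L(t,x,x_t)=\omega(\xi,\dot\xi)-\langle L_x,\zeta\rangle-\langle p,\dot\zeta\rangle .$$

Since $\dot x=H_p$ and $L_x=-H_x$, the function $q=\alpha+\langle p,\Gamma\rangle$ satisfies

$$(3.2)\qquad \mathcal Dq+\langle q_\xi,\dot\xi\rangle=\frac d{dt}\alpha(t,x,\xi)+\langle L_x,\zeta\rangle+\langle p,\dot\zeta\rangle$$

along the arc, whether or not it is an extremal. So (2.5) gives $\partial_s^2L\ge d\alpha/dt$, and integration yields (iii).

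Finally assume (iii), and take a branched extremal in $K$ with a variation $\xi$. Decompose the weights into paths between fixed vertices and apply (iii) on each path. We find that the weighted sum of the integrals of (3.1) is nonnegative. The terms containing $\zeta$ form a first variation, and so they vanish. Thus $\mathcal I(\xi)\ge0$. Q.E.D.

**4. Canonical transformations. A criterion for convexification.** In this section $H_{pp}$ need only be positive semidefinite.

PROPOSITION 2. *Let $K\subset\Omega$ be compact. The inequality* (2.6) *has a solution on $K$ of the form in* (b) *if and only if $H+\frac12|r|^2$ can be convexified on $K\times\{z=r=0\}$ for some $m\ge0$. One can then take $m=n(n+1)/2$, and $m=0$ if $n=1$.*

PROOF. For a transformation (2.4) put $S(t,x,P)=\langle P,F\rangle+W$. Then $p=S_x$ and

$$H^*(t,F(t,x),P)=S_t+H(t,x,S_x).$$

Let $Q$ be $S_{xx}$, expressed in the variables $(t,x,p)$. It is affine in $p$. Differentiating the identity twice in $x$, we get

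$$F_x^TH^*_{XX}F_x+\sum_kH^*_{X_k}F^k_{xx}=S_{txx}+\sum_kH_{p_k}S_{x_kxx}+QH_{pp}Q+QH_{px}+H_{xp}Q+H_{xx}.$$

One differentiation shows that $\dot P=-H^*_X$ along extremals. Therefore

$$\mathcal DQ=S_{txx}+\sum_kH_{p_k}S_{x_kxx}-\sum_kH^*_{X_k}F^k_{xx},$$

and we conclude that

$$(4.1)\qquad F_x^TH^*_{XX}F_x=\mathcal R(Q).$$

Apply this to $H+\frac\sigma2|r|^2$ with $\sigma>0$. The set $\{z=r=0\}$ is invariant under its flow. On this set write the Hessian of $S$ in $(x,z)$ as $\begin{pmatrix}Q&N\\N^T&Z\end{pmatrix}$. The right side of (4.1) becomes

$$(4.2)\qquad \begin{pmatrix}\mathcal R(Q)&N'\\N'^T&\mathcal DZ+N^TH_{pp}N\end{pmatrix}+\sigma\begin{pmatrix}N\\Z\end{pmatrix}\begin{pmatrix}N^T&Z\end{pmatrix},$$

where $N'=\mathcal DN+H_{xp}N+QH_{pp}N$. If (4.2) is negative definite, its first block gives $\mathcal R(Q)<0$. After the coefficients of $Q$ are extended by a cutoff, this proves one implication.

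Conversely, let $Q$ be a solution affine in $p$. Let $z$ range over the symmetric $n\times n$ matrices, with the trace inner product. Write $P=(P',P'')$ with $P'\in\mathbf R^n$ and $P''$ symmetric, and set

$$S=\langle P',x\rangle+\tfrac12\langle P''x,x\rangle+\big\langle z,\,P''-Q(t,x,P'+P''x)\big\rangle-\tfrac12\lambda t|z|^2 .$$

This is affine in $P$, so it has the form $\langle P,F\rangle+W$. Here $F(t,x,0)=(x,\frac12xx^T)$, a map whose first and second derivatives are independent, as in Nash's embedding method [12]. At $z=0$,

$$p=S_x=P'+P''x,\qquad r=S_z=P''-Q(t,x,p).$$

These equations determine $P$ uniquely, so the Jacobian of $F$ in $(x,z)$ is invertible there. Since $F(t,\cdot,0)$ is also injective, $S$ defines a canonical transformation near $K\times\{z=r=0\}$.

On $\{z=r=0\}$ we have $S_{xx}=P''=Q$ and $Z=-\lambda tI$, while $N$ is independent of $\lambda$ and $\sigma$. For large $\lambda$ the first matrix in (4.2) is negative definite on $K$. For small $\sigma$ the sum is then negative definite too. Rescaling $z$ reduces $\sigma$ to $1$.

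If $n=1$, solve the linear equations

$$(4.3)\qquad F_{xx}=Q_1F_x,\qquad W_{xx}=Q_0+Q_1W_x,$$

with $F=W=W_x=0$ and $F_x=1$ at some $x_0$. Then $F_x>0$ and $S_{xx}=Q_0+Q_1S_x$, so (4.1) applies directly. Q.E.D.

**5. Proof of Theorems 1 and 2.** For $n=1$ every homogeneous field is quadratic in $\xi$. In view of Propositions 1 and 2, it therefore remains to prove (ii) $\Rightarrow$ (iv) and (a) $\Rightarrow$ (b). We treat them together, and call the second the *quadratic case*. We first find a solution with no regularity, then a measurable one, then one which is strict and smooth in $\xi$, and finally a smooth one.

Fix a compact $K\subset\Omega$ and an open set $\Omega'\supset K$ with compact closure in $\Omega$. Write $y=(t,x)$, and let $D$ be the projection of $\Omega'$ on the $y$-space. With a function $u=(\alpha,\Gamma):D\times\mathbf R^n\to\mathbf R^{1+n}$ we always associate

$$q(y,p,\xi)=\langle u(y,\xi),(1,p)\rangle .$$

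LEMMA 1. *Assume* (ii) *or* (a). *There is a function $u$ with $|u(y,\xi)|\le C|\xi|^2$ such that*

$$(5.1)\qquad [q]_e\le\mathcal I(e)$$

*for every varied extremal $e$ lying in $\Omega'$. In the quadratic case $u$ is quadratic in $\xi$.*

PROOF. By compactness there are $\tau,d>0$ with the following property. If $(y,p_0)\in\Omega'$ and $|p-p_0|\le d$, the extremal through $(y,p)$ stays in a fixed compact subset of $\Omega$ for a time $\tau$ in both directions.

For $y\in D$ choose such a $p_0$, and let $p_1,\dots,p_n$ be obtained by adding $d$ to one coordinate of $p_0$. Every $\beta\in\mathbf R^{1+n}$ can be written as

$$(5.2)\qquad \beta=\sum_{i=0}^nc_i(1,p_i),\qquad \sum|c_i|\le C'|\beta|,$$

with $C'$ independent of $y$. By an *anchor* at $(y,\xi)$ we mean an extremal of duration $\tau$ which starts or ends at one of the points $(y,p_i)$, varied by the affine function equal to $\xi$ there and to $0$ at the other end. For an anchor, $\mathcal I\le C''|\xi|^2$.

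Let $\mathcal F$ be the space of finitely supported functions $f:D\times\mathbf R^n\to\mathbf R^{1+n}$, with the seminorm $\|f\|=\sum|f(y,\xi)|\,|\xi|^2$. For a varied extremal $e$ in $\Omega'$, let $\partial e\in\mathcal F$ take the value $(1,p_e)$ at the final point $(y,\xi)$ of $e$ and the value $-(1,p_e)$ at its initial point. We claim that, for every finite family with positive weights,

$$(5.3)\qquad \sum w_e\mathcal I(e)\ge-C\Big\|\sum w_e\partial e\Big\| .$$

Form the graph whose edges are the members of the family and whose vertices are the distinct points $(y,\xi)$ occurring as their ends. At such a vertex, the value of $\sum w_e\partial e$ is the defect in (2.2) and (2.3). Expand it by (5.2). For each $c_i\neq0$ attach an anchor of weight $|c_i|$ and momentum $p_i$, outgoing if $c_i>0$ and incoming if $c_i<0$. Declare the old vertices free and the far ends of the anchors fixed. The result is a branched extremal with a variation, and (ii) gives (5.3).

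Define

$$\mathcal N(f)=\inf\Big\{\sum w_e\mathcal I(e)+C\Big\|f-\sum w_e\partial e\Big\|\Big\},$$

the infimum being over all finite weighted families, including the empty one. By (5.3), $|\mathcal N(f)|\le C\|f\|$. Also $\mathcal N$ is sublinear and $\mathcal N(\partial e)\le\mathcal I(e)$. The Hahn–Banach theorem gives a linear functional below $\mathcal N$. It has the form $f\mapsto\sum\langle u(y,\xi),f(y,\xi)\rangle$, and $u$ has the stated properties.

In the quadratic case take instead the finitely supported functions from $D$ to $\mathbf R^{1+n}\otimes\mathrm{Sym}_n$, with $\|f\|=\sum|f(y)|$. Let $\partial e$ take the values $\pm(1,p_e)\otimes\xi_e\xi_e^T$ at the ends of $e$. By (5.2) and the spectral theorem, any value $f(y)$ is a sum of terms $c_{ij}(1,p_i)\otimes\xi_{ij}\xi_{ij}^T$, with $|\xi_{ij}|=1$ and $\sum|c_{ij}|$ at most a constant times $|f(y)|$. Anchors therefore complete any family to a balanced one, the weights being absorbed into the $\xi_e$. So (a) gives (5.3), and the rest is unchanged. Q.E.D.

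LEMMA 2. *Under the same assumption there is a Borel function $u$, with $|u|\le C|\xi|^2$, such that for each $\eta\in\mathbf R^n$*

$$(5.4)\qquad \mathcal Dq+\langle q_\xi,\eta\rangle\le\omega(\xi,\eta)$$

*in the sense of distributions on $\Omega'\times\mathbf R^n$, and $u(y,\lambda\xi)=\lambda^2u(y,\xi)$ almost everywhere for each $\lambda\ne0$. In the quadratic case $u$ is quadratic in $\xi$.*

PROOF. Let $u^0$ be the function of Lemma 1. Choose countably valued Borel maps $y\mapsto y^{(k)}$ of $D$ into itself and $\xi\mapsto\xi^{(k)}$ of $\mathbf R^n$ into itself, moving each point by at most $1/k$. The functions $u_k(y,\xi)=u^0(y^{(k)},\xi^{(k)})$ are Borel. A subsequence converges weak* on bounded sets to some $u$ with $|u|\le C|\xi|^2$. If $u^0$ is quadratic in $\xi$, so is $u$.

Fix $\eta$ and a test function $\varphi\ge0$ with support $\Sigma$. The $C^1$ vector field $\mathcal D+\langle\eta,\partial_\xi\rangle$ has zero divergence, so its flow $\Phi_h$ preserves volume. For small $h>0$ the flow keeps $\Sigma$ inside $\Omega'\times\mathbf R^n$ up to time $h$, and the matrix

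$$\frac{\partial x(t+h)}{\partial p(t)}=hH_{pp}+o(h)$$

is invertible on $\Sigma$. Fix such an $h$.

For $\zeta\in\Sigma$, apply the $k$th pair of maps to the $y$- and $\xi$-components of $\zeta$ and of $\Phi_h\zeta$. By the inverse function theorem and compactness, for large $k$ the two resulting points of $D$ are joined by an extremal in $\Omega'$. As $k\to\infty$ this extremal and its momentum tend to the original ones, uniformly for $\zeta\in\Sigma$. Vary it by the affine function joining the two new values of $\xi$, and apply (5.1). Since $u^0$ is bounded on bounded sets, we obtain

$$q_k(\Phi_h\zeta)-q_k(\zeta)\le\int_0^h\omega(\Phi_s\zeta,\eta)\,ds+o(1)$$

uniformly on $\Sigma$. Multiply by $\varphi$, integrate, and let $k\to\infty$:

$$\int q\,(\varphi\circ\Phi_{-h}-\varphi)\,d\zeta\le\int\varphi(\zeta)\int_0^h\omega(\Phi_s\zeta,\eta)\,ds\,d\zeta .$$

Dividing by $h$ and letting $h\to0$ gives (5.4). This completes the quadratic case.

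In general, the solutions of (5.4) with $|u|\le C|\xi|^2$ form a nonempty convex set, compact for the weak* topology of $u/|\xi|^2$. Since $\omega$ is quadratic in $(\xi,\eta)$, this set is preserved by the commuting continuous linear maps $u\mapsto\lambda^{-2}u(y,\lambda\xi)$, $\lambda\neq0$. The Markov–Kakutani theorem provides a common fixed point. Q.E.D.

LEMMA 3. *With a larger $C$, the function $u$ of Lemma 2 can be chosen so that, in addition:*

(1) *for each $y$, $u(y,\cdot)$ is even, homogeneous of degree two and $C^\infty$ for $\xi\ne0$, and each $\xi$-derivative is bounded on $D\times\{|\xi|=1\}$;*

(2) *for some $c>0$, the right side of* (5.4) *can be replaced by $\omega-2c(|\xi|^2+|\eta|^2)$.*

PROOF. Choose $M$ with $q\le(M-1)|\xi|^2$ on $\Omega'\times\mathbf R^n$, and a lower bound $t_0$ for the times in $\Omega'$. Put

$$\theta=e^{-\lambda(t-t_0)},\qquad \tilde q=(1-\theta)q+\theta M|\xi|^2,$$

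where $\lambda>0$. Then $\tilde q$ is affine in $p$, and (5.4) gives

$$\mathcal D\tilde q+\langle\tilde q_\xi,\eta\rangle\le\omega-\theta\big(\omega+\lambda|\xi|^2-2M\langle\xi,\eta\rangle\big).$$

For large $\lambda$ the form in parentheses is uniformly positive definite. So the right side is at most $\omega-3c(|\xi|^2+|\eta|^2)$ for some $c>0$.

If a constant matrix $B$ is close enough to the identity, then $\tilde q(y,p,B\xi)$ satisfies (2), as one sees by using the last inequality at $(B\xi,B\eta)$. Let $\kappa$ be a smooth probability density supported on such matrices. Then the average

$$\int\tilde u(y,B\xi)\,\kappa(B)\,dB$$

also satisfies (2). For $\xi$ near $\xi_0\ne0$ write $\xi=B_\xi\xi_0$, where $B_\xi=I+(\xi-\xi_0)\xi_0^T/|\xi_0|^2$. Taking $BB_\xi$ as the variable of integration moves the dependence on $\xi$ into the smooth density. This gives the smoothness and the bounds in (1).

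For $\xi\neq0$ the distribution of $B\xi$ is absolutely continuous. So, for $y$ outside a null set, the average is homogeneous under all rational factors, and by continuity under all real ones. We set it equal to zero on the null set. Both operations preserve quadratic dependence on $\xi$. Q.E.D.

It remains to smooth in $y$. Put $V(y,p)=(1,H_p(y,p))$, and let $\nabla$ be the gradient in $y$. Choose $r_0>0$ so that $(y',p')\in\Omega'$ whenever $(y,p)\in K$, $|y'-y|\le r_0$ and $|p'-p|\le r_0$. Let $\gamma$ be the standard Gaussian density on $\mathbf R^{1+n}$, and let $\chi\ge0$ be a smooth even cutoff, equal to $1$ near $0$ and supported in $|y|<r_0$. We use the probability densities

$$\rho_\epsilon(y)=c_\epsilon\,\epsilon^{-n-1}\gamma(y/\epsilon)\chi(y),\qquad c_\epsilon\to1 .$$

Convolutions are taken in $y$ only, functions being extended by zero. It is important that $\gamma$ is positive everywhere.

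LEMMA 4. *Given $M,\delta>0$, there is $\epsilon_0>0$ with the following property. Let $u:D\to\mathbf R^{1+n}$ and $g:\Omega'\to\mathbf R$ be Borel functions bounded by $M$, and let $q=\langle u(y),(1,p)\rangle$. Suppose that, for every fixed $p$,*

$$\langle V,\nabla q\rangle\le g$$

*in the sense of distributions on $\{y:(y,p)\in\Omega'\}$. Then for $\epsilon<\epsilon_0$*

$$\langle V,\nabla(q*\rho_\epsilon)\rangle\le g*\rho_\epsilon+\delta\quad\text{on }K .$$

PROOF. Otherwise the conclusion fails for some $u_k,g_k$ and $\epsilon_k\to0$, at points $(y_k,p_k)\in K$ which we may assume converge to $(y_*,p_*)$. For $|w|<r_0/\epsilon_k$ put

$$U_k(w)=u_k(y_k+\epsilon_kw),\qquad Z_k=\langle U_k,(1,p_k)\rangle,\qquad V_k(w)=V(y_k+\epsilon_kw,p_k),$$

$$B_k=\frac{V_k-V_k(0)}{\epsilon_k},\qquad \gamma_k(w)=c_{\epsilon_k}\gamma(w)\chi(\epsilon_kw).$$

By hypothesis

$$\mu_k=\epsilon_k\,g_k(y_k+\epsilon_kw,p_k)-\langle V_k,\nabla Z_k\rangle$$

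is a nonnegative distribution, hence a measure. Writing $V_k(0)=V_k-\epsilon_kB_k$, we see that the failure of the conclusion means

$$(5.5)\qquad \delta+\frac1{\epsilon_k}\int\gamma_k\,d\mu_k<\int Z_k\operatorname{div}(\gamma_kB_k)\,dw .$$

Since $V$ is $C^1$, the functions $\operatorname{div}(\gamma_kB_k)$ are bounded by a multiple of $(1+|w|^2)\gamma$. They converge pointwise, and hence in $L^1$, to $\operatorname{div}(\gamma B)$, where $B(w)=V_y(y_*,p_*)w$. In particular the right side of (5.5) is bounded. Therefore $\int\gamma_k\,d\mu_k\to0$, and $\mu_k\to0$ on every bounded set.

Pass to a subsequence along which $U_k$ converges weak* to a bounded function $U=(\alpha,\Gamma)$ on $\mathbf R^{1+n}$. Rescaling the hypothesis for a fixed $p$ near $p_*$ and taking the limit, we find

$$(5.6)\qquad \big\langle V(y_*,p),\nabla(\alpha+\langle p,\Gamma\rangle)\big\rangle\le0\quad\text{on }\mathbf R^{1+n}.$$

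Because $\mu_k\to0$, equality holds for $p=p_*$.

We claim that $Z=\alpha+\langle p_*,\Gamma\rangle$ is constant. The coefficients in (5.6) do not depend on $w$, so we may mollify and assume that $U$ is smooth. At each $w$ the left side of (5.6) has a local maximum at $p=p_*$. Let $\partial_*$ be the derivative in the direction $V(y_*,p_*)$. Differentiation in $p$ gives

$$H_{pp}(y_*,p_*)\,Z_x+\partial_*\Gamma=0 .$$

Since $\partial_*Z=0$, it follows that $\partial_*^2\Gamma=0$. But $\Gamma$ is bounded, so $\partial_*\Gamma=0$. As $H_{pp}$ is invertible, $Z_x=0$. Then $\partial_*Z=0$ gives $Z_t=0$, which proves the claim.

The right side of (5.5) therefore tends to $Z\int\operatorname{div}(\gamma B)\,dw=0$. The left side is at least $\delta$, a contradiction. Q.E.D.

We can now finish the proof. Take $u=(\alpha,\Gamma)$ from Lemma 3. The functions $u^\epsilon=u*\rho_\epsilon$ are homogeneous fields, and are quadratic in the quadratic case. For $|\xi|=1$ the derivatives $q^\epsilon_\xi$ are bounded on $K$, uniformly in $\epsilon$. So the maximum over $\eta$ of $\langle q^\epsilon_\xi,\eta\rangle-\omega(\xi,\eta)$ is attained in a fixed ball $|\eta|\le R$.

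Since $q$ is smooth in $(p,\xi)$, uniformly in $y$, we may test the inequality of Lemma 3 with functions concentrating at given values of $p$ and $\xi$. For $|\xi|=1$ and $|\eta|\le R$ this yields the hypothesis of Lemma 4, with

$$g=\langle H_x,\Gamma\rangle-\langle q_\xi,\eta\rangle+\omega(\xi,\eta)-2c$$

and a bound $M$ independent of $(\xi,\eta)$. By the uniform continuity of $H_x$ and $\omega$,

$$g*\rho_\epsilon=\langle H_x,\Gamma^\epsilon\rangle-\langle q^\epsilon_\xi,\eta\rangle+\omega-2c+o(1)$$

uniformly on $K$ and in these $(\xi,\eta)$. Lemma 4 with $\delta=c/2$ now gives

$$\mathcal Dq^\epsilon+\langle q_\xi^\epsilon,\eta\rangle\le\omega-c\quad\text{on }K$$

for small $\epsilon$. By the choice of $R$ this holds for all $\eta$. Homogeneity gives (2.5) for every $\xi\ne0$. For $\xi=0$ and $\eta\neq0$, the left side of (2.5) is zero and the right side is positive. Theorems 1 and 2 are proved. Q.E.D.

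**6. Global optimality and rigidity.** In this section $\Omega=T\times\mathbf R^n\times\mathbf R^n$, where $T$ is an open interval. The first result shows that hidden convexity is the only way in which the necessary conditions can be sufficient on all networks. It requires the following hypothesis.

(H₂) $L$ is finite. For every compact $T_0\subset T$ and every $k>0$, the function $L-k|v|$ is bounded below on $T_0\times\mathbf R^n\times\mathbf R^n$. Every extremal extends to all of $T$.

THEOREM 3. *Under* (H₁) *and* (H₂), *conditions* (i)–(iv) *are equivalent to each of the following:*

(vi) *no problem $(P_G)$ has two distinct admissible branched extremals;*

(vii) *every branched extremal minimizes $J_G$ among all absolutely continuous branched arcs with the same values at the fixed vertices.*

PROOF. Clearly (vii) implies (ii). Fix $(P_G)$ and a compact interval $T_0\subset T$ containing its times, on which $L\ge|v|-C_0$. Let $x^0,x^1$ be admissible piecewise $C^1$ branched arcs. Put $x^\lambda=(1-\lambda)x^0+\lambda x^1$ and $\kappa=\max_{0\le\lambda\le1}J_G(x^\lambda)$.

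For any Lagrangian bounded below by $|v|-C_0$, admissible branched arcs of cost at most $\kappa$ have bounded total length. So there is $R$, independent of that Lagrangian, such that each of their edges contains a point where $|x|,|\dot x|\le R$. By (H₂) there is $R'$ such that the extremals of $L$ through such points satisfy $|x|,|\dot x|<R'$ on $T_0$. We take $R'$ so large that the arcs $x^\lambda$ satisfy these bounds too. Define

$$\tilde L=\chi(v)\big(L(t,\varrho(x),v)+C_0\big)-C_0+\mu\psi(v).$$

Here $\varrho$ is a smooth compactly supported map equal to the identity for $|x|\le R'$, and $\chi\geq0$ is a smooth cutoff equal to $1$ for $|v|\le R'+1$. The function $\psi\ge0$ is smooth and convex, has bounded Hessian, and vanishes for $|v|\le R'$. For $|v|\ge R'+1$ it satisfies $\psi\ge c|v|$ and $\psi_{vv}\ge cI$. When $\mu$ is large, $\tilde L\ge|v|-C_0$, the second derivatives of $\tilde L$ in $(x,v)$ are bounded, and $\tilde L_{vv}$ is uniformly positive definite. Also $\tilde L=L$ for $|x|,|v|\le R'$.

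Subdivide the edges by free vertices. On sufficiently short pieces the integral of $\tilde L$ with prescribed end values is uniformly convex, by Poincaré's inequality. It then has a unique extremal, whose cost is a $C^2$ function of the end values. Summing with the weights, we obtain a $C^2$ function $\Psi$ of the positions of the free vertices, with compact sublevel sets.

The critical points of $\Psi$ are the admissible branched extremals of $\tilde L$. Those with $\Psi\le\kappa$ lie in the region where $\tilde L=L$, by the choice of $R'$ and uniqueness for the Hamiltonian equations. At such a point the Hessian of $\Psi$ is the restriction of $\mathcal I$ to the variations which solve the Jacobi equation on each piece.

Assume (iv). By Proposition 1, every critical point in $\{\Psi\le\kappa\}$ is a nondegenerate local minimum. Their basins under the flow of $-\nabla\Psi$ are disjoint open sets covering $\{\Psi\le\kappa\}$. The arcs $x^\lambda$ define a path in this set, which must lie in one basin. If $x^0$ and $x^1$ are branched extremals, they therefore coincide. This proves (vi).

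Assume (vi), and take $x^0=x^1$ to be any piecewise $C^1$ competitor. A minimizer of $\Psi$ is a branched extremal of cost at most $J_G(x^0)$, and it is the only admissible one. This proves (vii) for such competitors.

In an absolutely continuous competitor, Tonelli's existence theorem allows us to replace each edge by a minimizer with the same end values. By [7], such a minimizer is Lipschitz, and hence an extremal, near any time at which its difference quotients are bounded on at least one side. These times include almost every time. Since extremals extend to $T$, they also include the ends of any interval of regularity. The minimizer is thus an extremal throughout, and (vii) follows. Q.E.D.

We shall need an a priori estimate. Let $q$ satisfy (2.5) on $K$. Suppose that the extremal through $(t,x,p)$ stays in $K$ during $[t-\tau,t+\tau]$, and that $|\omega|\le C_1(|\xi|^2+|\eta|^2)$ along it. Integrating (2.5) over each half of the interval, with $\xi(s)=(1-|s-t|/\tau)\xi$, gives

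$$(6.1)\qquad |q(t,x,p,\xi)|\le C_1(\tau+\tau^{-1})|\xi|^2 .$$

The bound does not depend on $K$. From now on, when (iv) holds, $q_j=\alpha_j+\langle p,\Gamma_j\rangle$ denotes a solution of (2.5) on $K_j$, where every compact subset of $\Omega$ is contained in $K_j$ for large $j$. Under (b) we take $q_j$ quadratic in $\xi$.

REMARK. Let $n=1$. By (6.1), on a fixed compact rectangle of the $(t,x)$-plane meeting the line $x=x_0$, the solutions of (4.3) built from $q_j$ have $F_x$, $1/F_x$ and $W_x$ bounded independently of $j$, for large $j$. So bounds on $p$ and on $P$ correspond uniformly. It follows that in (v) the function $H^*(t,\cdot,\cdot)$ can be made concave-convex on a whole rectangle containing the image of the $t$-section of $K$.

THEOREM 4. *Let $H=H(x,p)$ have bounded second derivatives, with $H_{pp}\ge cI$ for some $c>0$.*

(1) *The branched Jacobi condition holds if and only if, on every compact subinterval of $T$, $J$ is convex in the ordinary sense on the arcs with given end values.*

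(2) *Conditions* (a)–(c) *hold if and only if on every compact subinterval of $T$ there is a smooth symmetric $Q(t)$ for which*

$$H(x,P+Q(t)x)+\tfrac12\langle\dot Q(t)x,x\rangle$$

*is concave in $x$ on all of $\mathbf R^n$, for every $t$ and $P$.*

PROOF. The condition in (1) gives (iii) with $\Gamma=0$. The condition in (2) says that $\mathcal R(Q)\le0$ everywhere, which gives (a) by integration.

Conversely, assume (iv). The flow is complete, and $C_1$ can be chosen once for all. On each compact set, (6.1) therefore holds for $q_j$ with $j$ large, with a constant depending only on the distance from $t$ to the ends of $T$. Since $p$ can be arbitrarily large, $\Gamma_j\to0$ locally uniformly. A subsequence of $\alpha_j$ converges locally weak* to a function $\alpha$ with $|\alpha|\le C(t)|\xi|^2$, where $C(t)$ is locally bounded.

Use $v=H_p$ as a variable in place of $p$, as in (3.2), and pass to the limit in (2.5). For every fixed $(v,\eta)$ we get

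$$\alpha_t+\langle v,\alpha_x\rangle+\langle\eta,\alpha_\xi\rangle\le\omega(\xi,\eta)$$

in distributions in $(t,x,\xi)$. The right side is bounded independently of $v$, which ranges over $\mathbf R^n$. Hence $\alpha_x=0$, and

$$(6.2)\qquad \alpha_t+\langle\eta,\alpha_\xi\rangle\le\omega(\xi,\eta)$$

in distributions in $(t,\xi)$, for every $(x,v,\eta)$.

Mollify (6.2) in $(t,\xi)$ with an even kernel of width $\epsilon$. The right side changes by $O(\epsilon^2)$, and $\alpha^\epsilon(t,0)=O(\epsilon^2)$. Integrate along any arc $x$, with any $\xi$ vanishing at the ends, and let $\epsilon\to0$. We obtain $\int\omega(\xi,\dot\xi)\,dt\ge0$, which proves (1).

Under (b) we have $\alpha=\langle Q(t)\xi,\xi\rangle$. Mollification in $t$ alone preserves (6.2) exactly. It gives a smooth $Q(t)$ with $\mathcal R(Q)\le0$ for all $(x,p)$, which proves (2). Q.E.D.

**7. Examples.** The first example separates the branched Jacobi condition from the classical one. The other two compute it for familiar classes.

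EXAMPLE 1. Let $n=1$, $\Omega=(0,\ell)\times\mathbf R^2$ with $\ell>\pi$, and

$$L=\tfrac12v^2+Mx+\cos x,\qquad M>1 .$$

Here $\omega=\eta^2-\xi^2\cos x$. At the constant arc $x=0$ the functional $J$ fails to be convex on intervals longer than $\pi$. By Theorem 4 the branched Jacobi condition fails. By Theorem 1 and Proposition 2, there is a compact set on which no canonical transformation convexifies $H$, with or without added variables.

Along an extremal, however, $\ddot x\ge M-1$. The set where $|\dot x|\le\sqrt{M-1}$ is thus an interval of length at most $2/\sqrt{M-1}$. Integrating by parts on either side of it, we obtain van der Corput's bound

$$\Big|\int_s^t\cos x\Big|\le\frac8{\sqrt{M-1}} .$$

Along a path with at most $k$ extremal edges, $\cos x$ therefore has a primitive $\Theta$ bounded by $8k/\sqrt{M-1}$. For $\xi$ vanishing at the ends of the path,

$$\int\xi^2\cos x=-2\int\Theta\,\xi\dot\xi\le\frac{16k\ell}{\pi\sqrt{M-1}}\int\dot\xi^2 .$$

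For large $M$, every branched extremal with at most $k$ edges consequently has positive definite second variation. In particular there are no conjugate points. The example also shows that the number of edges in Theorem 1 cannot be bounded independently of $H$.

EXAMPLE 2. Let $g$ be a smooth complete Riemannian metric on $\mathbf R^n$, $n\ge2$. Take $L=\frac12g(v,v)$ and $\Omega=T\times\mathbf R^{2n}$. We claim:

*The conditions of Theorem 1, and those of Theorem 2, hold exactly when the sectional curvature is nonpositive. Without added variables, $H$ can be convexified on every compact set exactly when $g$ is flat.*

Convexity of the energy of graphs in nonpositive curvature is well known [10]; the point here is the converse. The absence of conjugate points is a strictly weaker property [11].

Let $\Gamma^g$ be the geodesic spray, and measure lengths with $g$. Along a geodesic, (3.1) and the second variation formula give

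$$(7.1)\qquad \omega(\xi,\dot\xi)-\frac d{dt}\langle p,\Gamma^g(x,\xi)\rangle=|\nabla_t\xi|^2-\sec(\xi,\dot x)\,|\xi\wedge\dot x|^2 .$$

Since $\Gamma^g$ is quadratic in $\xi$, nonpositive curvature implies (a), and hence (ii).

Now assume (iv), and put $E_j=\Gamma_j-\Gamma^g$. Along a geodesic in $K_j$, the increment of $\alpha_j+g(\dot x,E_j)$ is at most the integral of the right side of (7.1). Let $(t,x)$ range over a compact set, and let $\tau$ be less than the distance from its times to the ends of $T$. Take

$$|\xi|=1,\qquad v=\pm\lambda(\xi+\delta e),\qquad |e|\le1,\quad 0\le\delta\le\tfrac12,\quad\lambda\ge1/\tau .$$

The component of $\xi$ normal to $v$ has length at most $\delta$. Transport both components in parallel along the geodesic with velocity $v$, forward or backward in time. Reduce the tangential component linearly to zero in time $\tau$, and the normal one in time $1/\lambda$. For large $j$ this gives

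$$\big|\alpha_j\pm\lambda\,g(\xi+\delta e,E_j)\big|\le\tau^{-1}+C\lambda\delta^2\quad\text{at }(t,x,\xi),$$

with $C$ independent of $\lambda,\delta,j$. Taking $\delta=0$ we get $|\alpha_j|\le1/\tau$. Comparing the two signs, and then $e$ with $-e$, we get $|E_j|\le1/(\lambda\tau\delta)+C\delta$ for $\delta>0$. Hence $E_j\to0$ locally uniformly.

If some sectional curvature were positive, there would be a geodesic segment of length $\ell$ with a parallel unit normal $\xi$ along which $\sec(\xi,\dot x)\ge\kappa>0$. Traversing it with large speed $\lambda$ and letting $j\to\infty$, we would have $-2/\tau\le-\kappa\lambda\ell$. This is impossible for large $\lambda$.

If $q_j$ comes from a transformation without added variables, then $\Gamma_j=F_x^{-1}F_{xx}(\xi,\xi)$ is a flat connection for each $t$. Flatness passes to locally uniform limits, in the sense of distributions, so $g$ is flat. Conversely, a complete flat metric on $\mathbf R^n$ is Euclidean in global coordinates. In these coordinates $W=|x|^2/(4(t-t_0))$ convexifies $H$ for $t>t_0$.

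EXAMPLE 3. Let $\Delta$ be an open interval, $U\in C^2(\Delta)$, $L=\frac12v^2+U(x)$, and $\Omega=\mathbf R\times\Delta\times\mathbf R$. We claim:

*The branched Jacobi condition holds if and only if $U'/\phi$ is nondecreasing for some positive concave function $\phi$ on $\Delta$.*

For $\Delta=(0,\infty)$ and $\phi(x)=x$, this is the nonstrict form of the monotonicity condition in the uniqueness theorem of Brezis and Oswald [5].

Assume (iv). By (6.1) at $p=0$ and $p=1$, a subsequence of $q_j$ converges locally weak* to $(Q_0+pQ_1)\xi^2$, with $Q_0,Q_1$ bounded locally in $x$ and uniformly in $t$. The limit satisfies the nonstrict form of (2.5), which is linear in $q$ and invariant under time translation. Averaging over longer and longer time intervals, we may assume that $Q_0,Q_1$ do not depend on $t$. Take $\xi=1$ and add the inequalities at $(p,\eta)$ and $(-p,-\eta)$. The result is

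$$p^2Q_1'+U'Q_1+2p\eta Q_1\le\eta^2+U''$$

in distributions on $\Delta$.

The choice $p=\eta=0$ gives $U'Q_1\le U''$. The choice $\eta=\sigma p$ with $p\to\infty$ gives $Q_1'+2\sigma Q_1-\sigma^2\le0$ for all real $\sigma$, so that $Q_1'+Q_1^2\le0$. For $\phi=\exp\int Q_1$ these inequalities read $(U'/\phi)'\ge0$ and $\phi''\le0$.

Conversely, given $\phi$, put $X=\int\phi\,dx$. As functions of $X$, $\phi^2$ has derivative $2\phi'$ and $U$ has derivative $U'/\phi$. So the first is concave, the second is convex, and $L=\dot X^2/(2\phi^2)+U$ is convex in $(X,\dot X)$. Join a branched extremal $x^0$ to a competitor by arcs $x^s$ which are affine in $s$ in the coordinate $X$. Then $x^s-x^0=O(s)$ in the Lipschitz norm, and stationarity gives $J_G(x^s)=J_G(x^0)+O(s^2)$. As $J_G(x^s)$ is convex in $s$, $x^0$ is a minimizer, and (ii) holds.

The first example of [18] has, up to a factor, $U=\frac12(x^{-2}-x^2)$ on $(0,\infty)$. There $U'/x=-x^{-4}-1$ is increasing, and the problem is convex in the coordinate $X=x^2$. The strong local minimum found in [18] is therefore a global minimum among positive arcs.
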